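# The Lifetime of Classification and Regression Rules Learned from Ergodic Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

A classification or regression rule is fitted to the first $n$ terms of an unknown stationary ergodic process and is then used, unchanged, on the next $h_n$ terms. We ask how large $h_n$ can be if the error of the rule is not to exceed the Bayes risk in the limit. It is shown that a universal scheme exists if and only if $h_n/n\to0$. When the test sample makes up a fraction $\theta>0$ of all the observations, the minimax loss is determined up to constant factors. The expected difference between test error and Bayes risk is of order $\theta$, while the expected positive part of this difference is of order $\theta^{2/3}$. More generally, the $p$th moment of the positive part is of order $\theta^{(p+1)/(p+2)}$. No mixing, smoothness or margin conditions are imposed. The lower bounds hold for all measurable randomized schemes, even on codings of i.i.d. sequences.

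*Key words and phrases.* Classification, regression, ergodic processes, prediction horizon, minimax bounds.

## 1 Introduction

Stone (1977) proved that the Bayes risk can be attained from independent observations without any knowledge of their distribution. For dependent observations, similar conclusions are available under mixing conditions (Steinwart, Hush and Scovel 2009), or when a Lipschitz constant of the regression function is known (Yakowitz, Györfi, Kieffer and Morvai 1999). When only stationarity and ergodicity are assumed, two lines of work point in opposite directions.

The first concerns the next observation, and its results are positive. Building on Ornstein (1978) and Algoet (1992), Morvai, Yakowitz and Györfi (1996) gave universal estimates of conditional expectations given the past, and applied them to pattern recognition. Györfi, Lugosi and Morvai (1999) gave a classifier, revised after every observation, whose long run error is at most the Bayes risk for every ergodic process. Hanneke (2022) obtained a corresponding guarantee under assumptions on the covariates alone.

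The second line is negative. Extending work of Adams and Nobel (1998) on densities, Nobel (1999) proved that no classification or regression scheme is consistent for all ergodic processes. There a rule is judged under the marginal distribution of the process. By the ergodic theorem, this is the same as using it forever without revision. The two modes of evaluation reappear as online and inductive learning in the general theory of Hanneke (2021).

Thus a rule learned from ergodic data can be trusted for one step, but not indefinitely. In practice a rule is used for some intermediate period, as when a time series is split into an initial training segment and a final test segment. Neither line of work covers this case. In particular, Nobel's theorem says nothing about a finite test period fixed in advance, because the time needed for the test error to approach the marginal risk depends on the process. We therefore ask the following.

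> For how long can a rule built from $n$ observations of an arbitrary ergodic process be guaranteed to do as well as the Bayes rule, and how much is lost by using it for longer?

The answer to the first part is $o(n)$ steps (Theorem 1). In particular, no scheme reaches the Bayes risk on the last one percent of every ergodic series after training on the rest. Theorems 2 and 3 answer the second part up to constant factors.

The closest positive results known to us come from prediction with expert advice. Weinberger and Ordentlich (2002) studied delayed feedback. Qiao and Valiant (2021) studied a learner who commits to one rule on a window of its own choosing, and applied exponential weights to blocks of observations. In our setting, that method competes with $k$ given rules at an expected cost of order $\sqrt{(h_n/n)\log k}$. Letting $k$ grow slowly gives a version of the positive half of Theorem 1 in expectation. It does not give convergence in probability, since gains and losses may cancel. When $h_n/n$ does not tend to zero, it gives no useful bound that is uniform over processes, since the number of rules needed to approach the Bayes risk is unbounded. Theorem 2 removes both the dependence on $k$ and the square root.

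Section 2 contains the definitions, the theorems and an outline of the arguments. Section 3 contains the proofs.

## 2 Statement of Results

Let $\mathcal Y=\{0,1\}$ (classification) or $\mathcal Y=[0,1]$ (regression). All results hold in both cases. Let $\mathcal Q$ be the family of stationary ergodic processes $Z_i=(X_i,Y_i)$, $i\in\mathbb Z$, with values in $[0,1]\times\mathcal Y$. A *rule* is a Borel map $g:[0,1]\to\mathcal Y$. Its risk is $L(g)=E(g(X_1)-Y_1)^2$, which in classification is its probability of error. The Bayes risk is $L^*=\inf_gL(g)$.

### 2.1 The Critical Horizon

A *scheme* is a sequence of $\mathcal Y$-valued Borel functions $\hat g_n(x)=\hat g_n(x;Z_1,\dots,Z_n,U)$, where $U$ is uniform on $[0,1]$ and independent of the process. It is *deterministic* if it does not use $U$. Fix positive integers $h_n\to\infty$, known to the statistician, and define
$$
T_n=\frac1{h_n}\sum_{i=n+1}^{n+h_n}(\hat g_n(X_i)-Y_i)^2,\qquad \Delta_n=T_n-L^*,\qquad \theta=\limsup_{n\to\infty}\frac{h_n}{n+h_n}.
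$$
The excess error $\Delta_n$ may be negative, because a rule can profit from temporary features of the process. We call a scheme *consistent at horizon* $\{h_n\}$ for a process if $\Delta_n^+=\max(\Delta_n,0)\to0$ in probability. For i.i.d. data this is the usual requirement that $L(\hat g_n)\to L^*$ in probability.

**Theorem 1** *There is a scheme that is consistent at horizon $\{h_n\}$ for every process in $\mathcal Q$ if and only if $h_n/n\to0$. In that case the scheme may be taken to be deterministic.*

### 2.2 The Cost of a Longer Horizon

For $p>0$ define
$$
R=\inf_{\{\hat g_n\}}\ \sup_{\mathcal Q}\ \limsup_{n\to\infty}E\Delta_n,\qquad
R_p=\inf_{\{\hat g_n\}}\ \sup_{\mathcal Q}\ \limsup_{n\to\infty}E(\Delta_n^+)^p .
$$
The process is fixed before $n$ tends to infinity. The first criterion lets good test periods compensate for bad ones, and the second does not.

**Theorem 2** *For every horizon sequence, $\ \theta/50000\le R\le208\,\theta$.*

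**Theorem 3** *For each $p>0$ there are constants $0<c_p<C_p<\infty$ such that, for every horizon sequence,*
$$
c_p\,\theta^{(p+1)/(p+2)}\le R_p\le C_p\,\theta^{(p+1)/(p+2)} .
$$
*In particular, $R_1$ is of order $\theta^{2/3}$.*

To keep the expected excess error below a small $\epsilon$, the training sample must therefore be about $\epsilon^{-1}$ times as long as the test sample. For its positive part, the ratio is about $\epsilon^{-3/2}$.

**Remark:** The lower bounds are proved for a small subfamily of $\mathcal Q$. A *coding* of a stationary sequence is its image under a measurable map that commutes with the shift. Let $\mathcal B$ consist of the codings $\{(X_i,Y_i)\}$ of i.i.d. sequences such that the $Y_i$ are i.i.d. Bernoulli$(1/4)$ and the density of $X_1$ is a positive step function. These processes are mixing in the sense of ergodic theory. All three theorems remain true with $\mathcal B$ in place of $\mathcal Q$.

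**Remark:** The scheme attaining the bound in Theorem 3 is deterministic. The scheme for Theorem 2 is randomized. In regression, averaging it over $U$ gives a deterministic scheme with the same guarantee, by convexity.

We have not optimized the constants. We also leave two questions open.

> Can a deterministic classification scheme attain the rate of Theorem 2? How do the exponents change if the test covariates are shown to the statistician in advance?

### 2.3 Method of Proof

The upper bounds come from a scalar forecasting problem. For each target error $a$, take the first rule in a fixed list that met the target on the latest block of data, in the manner of Gold's (1967) identification by enumeration. A target above $L^*$ is met again on the next block, with probability tending to one. A target below $L^*$ may be met for a long time and then fail. Choosing a target thus resembles posting a price (Kleinberg and Leighton 2003): caution costs a little, and ambition may cost everything. Stationarity limits how often a failure can come as a surprise.

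For the lower bounds we hide information in remote binary digits of the covariate, as do Adams and Nobel (1998) and Nobel (1999). We show that any guarantee for a scheme must persist, after suitable preparation, under *arbitrary* stationary changes to the remote digits. This is an analogue of the locking sequence lemma of Blum and Blum (1975). We then introduce $N$ digits, each of which lowers the Bayes risk by about $1/N$, and corrupt them one after another. Roughly speaking, a scheme either distrusts one of them for a fraction $1/N$ of the time, at cost $N^{-(p+1)}$, or is misled by all of them, at cost $N\theta$. Balancing these costs gives the exponent in Theorem 3.

## 3 Proofs of Theorems

Write $h=h_n$ throughout.

### 3.1 Short Horizons

Let $f_1,f_2,\dots$ list the rules that have rational values and are constant on the cells of some dyadic partition. Then $\inf_kL(f_k)=L^*$ for every process. For $t\in\mathbb Z$, let $\hat L_t(f)$ be the average loss of $f$ on *block* $t$, which consists of the times $n+th+1,\dots,n+(t+1)h$. Block $0$ is the test sample, and blocks $-1,\dots,-\lfloor n/h\rfloor$ are observed. For each $n$ the blocks form a stationary sequence. For fixed $t$ and $f$, stationarity and the ergodic theorem give
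$$
\hat L_t(f)\to L(f)\quad\text{in probability.}\tag{1}
$$

**Lemma 1** *(a) If distinct points of a stationary random subset of $\mathbb Z$ are at least $s$ apart, then the set contains $0$ with probability at most $1/s$.*

*(b) If $\{S_t\}$ is a real stationary sequence and $V$ is a finite set, then*
$$P\{S_0\in V,\ S_0>\max(S_{-1},\dots,S_{-m})\}\le|V|/m.$$

**Proof:** In (a), the expected number of points in $\{1,\dots,s\}$ is at most one. For (b), apply (a) for each $v\in V$ to the times $t$ with $S_t=v>\max(S_{t-1},\dots,S_{t-m})$. □

**Proof of Theorem 1 (sufficiency):** Suppose $h/n\to0$. For $k^2\le n/h$ let
$$
M_k=\max_{1\le t\le k^2}\hat L_{-t}(f_k).
$$
Let $\hat g_n=f_{\hat k}$, where $\hat k$ is the least minimizer of $M_k$. By (1), $M_k\to L(f_k)$ in probability for each $k$, so $(M_{\hat k}-L^*)^+\to0$ in probability. For $\epsilon>0$,
$$
P\{T_n>M_{\hat k}+\epsilon\}\le\sum_{k^2\le n/h}P\{\hat L_0(f_k)>M_k+\epsilon\}.
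$$
Each term tends to zero by (1). Lemma 1(b), applied to $\lfloor\hat L_t(f_k)/\epsilon\rfloor$, bounds the $k$th term by $(1+1/\epsilon)/k^2$ for all $n$. By dominated convergence the sum tends to zero. □

When $\theta=0$ it follows that $R_p=0$ and $R\le0$, and i.i.d. processes show that $R\ge0$. From now on we assume $\theta>0$. Since $\Delta_n$ is bounded, necessity in Theorem 1 will follow from the lower bound in Theorem 2.

### 3.2 Upper Bounds

In the next two lemmas, $\{S_t\}$ is a stationary sequence with values in the grid $G_D=\{0,1/D,\dots,1\}$, and $S_t\le v$ for a constant $v\le 1$. A *forecast* is a multiple $A$ of $1/D$ computed from $S_{-1},\dots,S_{-2m}$, without knowledge of $v$ or of the distribution. It *misses* if $S_0>A$, and *hits* otherwise.

**Lemma 2** *Let $D=m=2^r$ with $r\ge4$. Let a hit cost $A$ and a miss cost $1$. There is a randomized forecast with expected cost at most $v+11/m$.*

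**Proof:** We first describe a strategy for forecasting $S_1,\dots,S_m$ in turn. Put
$$a=\max(S_{1-m},\dots,S_0),\qquad b=\max(S_1,\dots,S_m).$$
The forecasts are rungs of the ladder
$$
a-\frac{2^r}m<\dots<a-\frac{2^3}m<a-\frac{2^2}m<a<a+\frac8m<a+\frac{16}m<a+\frac{24}m<\cdots .
$$
The first phase consists of stages $j=2,\dots,r$. In stage $j$ we forecast $a-2^j/m$ for $m2^{-j}$ steps. The phase ends at the first miss or at the end of stage $r$, so it lasts fewer than $m/2$ steps. Every miss, including one that ends the first phase, raises the forecast by one rung. In the second phase the forecast does not otherwise change.

Let $\Sigma$ be the total cost minus $m\max(a,b)$. Each completed stage contributes at most $-1$ to $\Sigma$, and each miss at most $1$. No rung is missed twice, and the number of rungs used below $a$ exceeds the number of completed stages by at most one. Hence the completed stages and the misses below $a$ together contribute at most $1$.

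Suppose first that $a-b<4/m$. At most $m(b-a)^+/8+1$ rungs at or above $a$ are missed. No forecast exceeds $\max(a,b)+8/m$, so the remaining hits contribute at most $8$. Therefore $\Sigma\le10+m(b-a)^+/8$, and so
$$
\Sigma\le11+m(b-a)/8.\tag{2}
$$

Suppose instead that $a-b\ge4/m$, and let $j\le r$ be the largest integer with $2^j/m\le a-b$. Rungs at or above $a-2^j/m$ are never missed. Thus every forecast is below $a$, and every forecast of the second phase is at most $a-2^j/m\le a-(a-b)/2$. That phase has at least $m/2$ steps and at most $r\le m/4$ misses, so its hits contribute at most $-m(a-b)/8$. Again (2) holds.

By stationarity $Ea=Eb$, so the expected total cost is at most $mv+11$. Now draw $\tau$ uniformly from $\{1,\dots,m\}$, and run the strategy with time shifted so that $S_0$ is forecast at step $\tau$. This uses at most $2m-1$ past values, and its expected cost at time $0$ is the expected total cost divided by $m$. □

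**Lemma 3** *Let $p>0$, $j_1=\lfloor p^{-1}\log_2m\rfloor$ and $D=2^{j_1}$. There is a deterministic forecast such that*
$$
P\{S_0>A\}+E\big((A-v)^+\big)^p\le C\,m^{-(p+1)/(p+2)},
$$
*where $C$ depends only on $p$.*

**Proof:** Let $j_0=\lfloor(p+2)^{-1}\log_2m\rfloor$, and for $j_0<j\le j_1$ let $s_j=\lceil m^{1/2}2^{jp/2}\rceil$. Note that $s_j\le m$. Write $[x]_j$ for $x$ rounded up to a multiple of $2^{-j}$. Call $t$ a *$j$-record* if $[S_t]_j>[S_{t-s}]_j$ for $s=1,\dots,m$.

Let $J$ be the largest $j\in(j_0,j_1]$ for which none of the times $-1,\dots,-s_j$ is a $j$-record, and let $J=j_0$ if there is no such $j$. The forecast is
$$
A=[M]_J,\qquad M=\max(S_{-1},\dots,S_{-m}).
$$
If it misses, then $0$ is a $J$-record. Hence either $0$ is a $j_0$-record, or for some $j>j_0$ it is a $j$-record with no $j$-record among the preceding $s_j$ times. By Lemma 1,
$$
P\{S_0>A\}\le\frac{2^{j_0}+1}m+\sum_{j=j_0+1}^{j_1}\frac1{s_j}.\tag{3}
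$$

If $J=j_1$, then $A=M\le v$. Suppose that $J=j-1<j_1$ and $A>v$. Then $A-v<2^{1-j}$ and $v-2^{1-j}<M\le v$. Thus $[M]_j$ is one of at most three multiples of $2^{-j}$ in $(v-2^{1-j},v+2^{-j})$. By the definition of $J$, some $t\in[-s_j,-1]$ is a $j$-record. Let $t'$ be the first time in $[t,-1]$ at which $[S]_j$ attains its maximum over that interval. Then $t'$ is also a $j$-record, and $[S_{t'}]_j=[M]_j$. By Lemma 1(b) and a union bound over $t'$, the event considered has probability at most $3s_j/m$. Therefore
$$
E\big((A-v)^+\big)^p\le\sum_{j=j_0+1}^{j_1}2^{(1-j)p}\,\frac{3s_j}m.\tag{4}
$$
The summands in (3) and (4) are at most a constant multiple of $m^{-1/2}2^{-jp/2}$. Both $2^{j_0}/m$ and $m^{-1/2}2^{-j_0p/2}$ are of order $m^{-(p+1)/(p+2)}$, which proves the lemma. □

**Proof of Theorems 2 and 3 (upper bounds):** The bounds are trivial if $\theta>1/128$. Otherwise choose a power of two $m\ge16$ with $1/(16\theta)<m\le1/(8\theta)$. For large $n$ we have $n/h\ge1/(2\theta)-1\ge2m+1$. Take $D$ as in Lemma 2 or Lemma 3.

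For $a\in G_D$, let $f_{t,a}$ be the first listed rule with $\hat L_{t-1}(f)\le a$, or $f_1$ if there is none. Define
$$
S_t=\min\{a\in G_D:\ \hat L_t(f_{t,b})\le b+1/D\ \text{ for all }b\in G_D\text{ with }b\ge a\}.
$$
The set contains $1$. For each $n$ the sequence $\{S_t\}$ is stationary, and for large $n$ the values $S_{-1},\dots,S_{-2m}$ and the rules $f_{0,a}$ are functions of the training sample. Compute the forecast $A$, and let $\hat g_n=f_{0,a}$, where $a$ is the point of $G_D$ nearest to $A$. Then $T_n\le A+1/D$ on a hit, and $T_n\le1$ always.

Let $v$ be the least grid point strictly above $L^*$, and fix $k$ with $L(f_k)<v$. By (1), the following hold with probability tending to one: $\hat L_{t-1}(f_k)\le v$, and $|\hat L_t(f_l)-\hat L_{t-1}(f_l)|\le1/D$ for all $l\le k$. On this event $f_{t,b}\in\{f_1,\dots,f_k\}$ for all $b\ge v$, and hence $S_t\le v$. Since $m$ is fixed, we may replace $\{S_t\}$ by the stationary sequence $\{\min(S_t,v)\}$ at a cost of $o(1)$.

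As $v\le L^*+1/D$, Lemma 2 gives
$$\limsup_nE\Delta_n\le13/m\le208\,\theta.$$
For Theorem 3, note that $\Delta_n^+\le(A-v)^++2/D$ on a hit, and that $D^{-p}\le2^p/m$. Lemma 3 now gives the bound. □

### 3.3 A Reduction

Let $\Omega=\{0,1\}^{\mathbb N}$, with the product topology, the fair coin measure $\lambda$, and coordinatewise addition $\oplus$ modulo two. Put $x(\xi)=\sum_j\xi_j2^{-j}$. Given positions $i_1<i_2<\cdots$, let $\xi*\zeta$ be the result of overwriting digit $i_j$ of $\zeta$ with digit $j$ of $\xi$, for every $j$. The next lemma lets us treat a measurable scheme as though it were continuous.

**Lemma 4** *For $\nu\ge1$ let $G_\nu$ be a bounded Borel function on $\Omega^{r_\nu}$. The positions $i_j$ can be chosen so that each of the functions*
$$
\tilde G_\nu(\xi^1,\dots,\xi^{r_\nu})=\int G_\nu(\xi^1*\zeta^1,\dots,\xi^{r_\nu}*\zeta^{r_\nu})\,d\lambda^{r_\nu}(\zeta)
$$
*is continuous.*

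**Proof:** For a bounded Borel function $H$ on $\Omega^r$, define $E_jH$ as $\tilde H$ is defined, but overwriting only the positions $i_1,\dots,i_j$. Then $E_jH$ is continuous and $\|E_jH\|_\infty\le2^{rj}\|H\|_1$. With $i_1,\dots,i_j$ fixed,
$$
\|E_{j+1}H-E_jH\|_\infty\to0\quad\text{as }i_{j+1}\to\infty.\tag{5}
$$
Indeed, (5) is clear if $H$ depends on finitely many digits, and such functions are dense in $L_1(\lambda^r)$.

Let $i_1=1$, and suppose that $i_1,\dots,i_j$ have been chosen. By the Vitali–Carathéodory theorem (Rudin 1987, Theorem 2.25), a bounded Borel function lies between a bounded upper semicontinuous minorant and a bounded lower semicontinuous majorant that are arbitrarily close in $L_1$. For each $\nu\le j$ choose such functions with
$$H^-_{\nu,j}\le G_\nu\le H^+_{\nu,j},\qquad\|E_j(H^+_{\nu,j}-H^-_{\nu,j})\|_\infty\le2^{-j}.$$
Then choose $i_{j+1}>i_j$ so that the norm in (5) is at most $2^{-j}$ for all of the finitely many functions $H^\pm$ selected so far.

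The partially overwritten sequences converge to $\xi*\zeta$. By semicontinuity and Fatou's lemma, at every point and for $j\ge\nu$,
$$
\tilde G_\nu\ge\tilde H^-_{\nu,j}\ge\limsup_{l\to\infty}E_lH^-_{\nu,j}\ge E_jH^-_{\nu,j}-2^{1-j}\ge E_jG_\nu-3\cdot2^{-j}.
$$
In the same way $\tilde G_\nu\le E_jG_\nu+3\cdot2^{-j}$. Hence $\tilde G_\nu$ is a uniform limit of continuous functions. □

Fix a scheme. Let $\psi(u)=u$ for Theorem 2 and $\psi(u)=(u^+)^p$ for Theorem 3, and put
$$
\rho=\sup_{\mathcal B}\ \limsup_nE\psi(\Delta_n).
$$
Fix an integer $N\ge1$ and a number $0<d\le1/(2N)$.

A random pair $(\xi,Y)\in\Omega\times\{0,1\}$ has *type $s$* if it has the following form. The label $Y$ is Bernoulli$(1/4)$. There are $s$ designated digits of $\xi$, called *flags*, equal to $YB_1,\dots,YB_s$, where the $B_j$ are Bernoulli$(d)$. The other digits are fair coins, and these coins, $Y$ and the $B_j$ are all independent. Let $L_s^*$ be the Bayes risk of such a pair. It does not depend on the positions of the flags, and $L_0^*\le1/4$.

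Given a sequence $z=(\xi_i,y_i)_{i=1}^{n+h}$ in $\Omega\times\{0,1\}$, run and test the scheme on the data
$$
X_i=x\big((\xi_i\oplus\omega)*\zeta_i\big),\qquad Y_i=y_i,\tag{6}
$$
where $\omega,\zeta_1,\zeta_2,\dots$ are independent with distribution $\lambda$. For $0\le s\le N$, let $\Gamma_{n,s}(z)$ be the expectation of $\psi(T_n-L_s^*)$ over $\omega$, the $\zeta_i$ and $U$.

Choose the positions $i_j$ by applying Lemma 4 to the averages of $\psi(T_n-L_s^*)$ over $U$, regarded as functions of the digits of the covariates. There is one such function for each $n$, $s$ and label vector. Averaging over $\omega$ preserves continuity. Thus each $\Gamma_{n,s}$ is *continuous*. It is also *invariant* under adding the same element of $\Omega$ to all the $\xi_i$.

Suppose that $\{(\xi_i,Y_i)\}$ is a coding of an i.i.d. sequence, has i.i.d. labels, and has marginal of type $s$. For each fixed $\omega$, (6) then defines a process in $\mathcal B$ with Bayes risk $L_s^*$. By Fatou's lemma,
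$$
\limsup_nE\,\Gamma_{n,s}\le\rho.\tag{7}
$$

A *process of depth $k$* is a stationary sequence $W=\{W_i\}$, not necessarily ergodic, in which $W_i$ consists of a binary label and $k$ digits. We regard it as an $\Omega\times\{0,1\}$-valued process by appending independent fair digits at every time. An *extension* of $W$ is a process of finite depth $k'\ge k$ whose labels and first $k$ digits are distributed as $W$. An extension is *neutral* if

1. it is a coding of $W$ and an independent i.i.d. sequence, and
2. at each fixed time $i$, its new digits are uniformly distributed and independent of $W_i$.

A neutral extension has the same marginal distribution on $\Omega\times\{0,1\}$ as $W$. A neutral extension of a neutral extension is neutral.

**Lemma 5** *Let $W$ be a finite depth coding of an i.i.d. sequence, with i.i.d. labels and marginal of type $s$. For each $\epsilon>0$ there are a neutral extension $W'$ of $W$ and an integer $n_0$ such that*
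$$E\,\Gamma_{n,s}(W'')\le\rho+\epsilon$$
*for every $n\ge n_0$ and every extension $W''$ of $W'$.*

Here $W''$ need not be neutral. Its own Bayes risk may be much smaller than $L_s^*$.

**Proof:** Suppose not. Let $W'$ be any neutral extension of $W$ and let $n_0$ be any integer. There are then $n\ge n_0$ and an extension $W''$ of $W'$ for which
$$
E\,\Gamma_{n,s}>\rho+\epsilon.\tag{8}
$$

We first replace $W''$ by a neutral extension of $W'$. Cut $\mathbb Z$ between consecutive integers with probability $\delta$, independently at each place and independently of $W'$. On each resulting interval, draw new digits from their conditional distribution under $W''$, given the values of $W'$ on that interval. Then add a single uniform random binary vector to the new digits at all times in the interval. Use independent randomness for different intervals.

The added vectors make this extension neutral. With probability at least $1-\delta(n+h)$, the times $1,\dots,n+h$ lie in one interval. Given such a set of cuts, the sample is distributed as under $W''$, apart from a common translation that does not affect $\Gamma_{n,s}$. So for small $\delta$ the neutral extension satisfies (8).

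Next, increase its depth by appending independent fair digits. As $\Gamma_{n,s}$ is uniformly continuous, a sufficiently large depth ensures that (8) holds however the remaining digits are later filled in.

Starting from $W$, repeat this construction with $n_0$ and the depths tending to infinity. The limit is a coding of $W$ and countably many independent i.i.d. sequences. It has the labels and the marginal distribution of $W$, and it satisfies (8) for infinitely many $n$. This contradicts (7). □

### 3.4 Lower Bounds

Fix $\epsilon>0$. Apply Lemma 5 with $s=0$ to an i.i.d. sequence of Bernoulli$(1/4)$ labels, obtaining a process $W^0$ of depth $k_0$. Given $W^{s-1}$ of depth $k_{s-1}$, append the digit $Y_iB_{i,s}$ at each time $i$, where the $B_{i,s}$ are new i.i.d. Bernoulli$(d)$ variables. Call this digit *flag $s$*. The resulting process has marginal of type $s$, and Lemma 5 extends it to a process $W^s$ of depth $k_s$. Continue up to $s=N$.

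At any given time, $W^N$ may be displayed in one of the following *modes*.

- In mode $s$, keep the label and the first $k_s$ digits.
- In mode $s^\dagger$, for $s\ge1$, keep the label and the first $k_{s-1}$ digits, and set flag $s$ equal to $1$.

In both cases all later digits are replaced by new fair coins. Let $Q_s$ and $Q_s^\dagger$ be the distributions of a single displayed pair.

A *schedule* is a periodic sequence of modes in which each maximal run of equal modes has length at least $h$. Displaying $W^N$ according to a schedule, with an independent uniform phase, gives a stationary process of depth $k_N$. We say that the schedule *respects* $r$ if it uses only modes $s$ with $s\ge r$ and modes $s^\dagger$ with $s>r$. The displayed process is then an extension of $W^r$.

Apply the scheme to the displayed process by way of (6), and put
$$
\gamma(\xi,\zeta)=\hat g_n\big(x((\xi\oplus\omega)*\zeta)\big),\qquad
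\ell(Q)=\iint(\gamma(\xi,\zeta)-y)^2\,dQ(\xi,y)\,d\lambda(\zeta).
$$
Given the phase, the distribution of the random function $\gamma$ depends only on the modes at the $n$ training times. Let $\bar T_n$ be the average of $\ell(Q)$ over the $h$ test times, where $Q$ corresponds to the mode in force.

**Lemma 6** *For all large $n$, all $r\le N$ and all schedules that respect $r$,*
$$E\psi(\bar T_n-L_r^*)\le\rho+2\epsilon.$$

**Proof:** By Lemma 5 and the uniform continuity of $\psi$ on $[-1,1]$, it suffices to show that $E|T_n-\bar T_n|\to0$ uniformly over schedules. Given the phase, $W^N$ and $\gamma$, the test losses are independent and lie in $[0,1]$. The conditional mean of the loss at time $i$ is $F(W_i^N)$, where $0\le F\le1$ depends only on $\gamma$ and the mode. So $T_n$ is within $h^{-1/2}$, in mean, of the average of these conditional means. The test sample meets at most two runs. Hence that average differs from $\bar T_n$ by at most
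$$
\frac3h\sum_w\ \max_{l\le h}\Big|\sum_{i=n+1}^{n+l}\big(I\{W_i^N=w\}-P\{W_1^N=w\}\big)\Big|,
$$
where $w$ ranges over the finite alphabet of $W^N$. Since $W^N$ is ergodic, this tends to zero in mean. □

Let $\kappa_s$ be the distribution of $\xi$ under which flags $1,\dots,s-1$ are $0$, flag $s$ is $1$, and all other digits are independent fair coins. Say that $\gamma$ *trusts* flag $s$ if $\iint(1-\gamma)^2\,d\kappa_s\,d\lambda\le1/64$.

Under $Q_s$, this pattern of flags has probability $(d/4)(1-d)^{s-1}\ge d/8$. Given the pattern, $Y=1$ and $\xi$ has distribution $\kappa_s$. Changing $\gamma$ to $1$ on the pattern cannot bring its risk below $L_s^*$. Therefore
$$
\ell(Q_s)\ge L_s^*+d/512\quad\text{if }\gamma\text{ does not trust flag }s.\tag{9}
$$
Under $Q_s^\dagger$, the event $Y=0$ has probability $3/4$, and given this event $\xi$ again has distribution $\kappa_s$. If $\gamma$ trusts flag $s$, the triangle inequality in $L_2$ gives $\ell(Q_s^\dagger)\ge\frac34(\frac78)^2$. Since $(\frac34)^2(\frac78)^2>\frac14+\frac16$,
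$$
\bar T_n\ge L_0^*+1/6\quad\text{if }\gamma\text{ trusts flag }s\text{ and at least }3h/4\text{ test times are in mode }s^\dagger.\tag{10}
$$

Below, $n$ tends to infinity along a subsequence on which $\theta_n=h/(n+h)\to\theta$.

**Proof of Theorem 2 (lower bound):** Take $N=1$ and $d=\theta/48$. Let $q$ be the probability that $\gamma$ trusts flag $1$ after training entirely in mode $1$.

If $q<1/2$, use the constant schedule with mode $1$, which respects $1$. Here $\bar T_n=\ell(Q_1)\ge L_1^*$ always, so Lemma 6 and (9) give $\rho+2\epsilon\ge d/1024$.

If $q\ge1/2$, use the schedule that alternates $n+h$ steps of mode $1$ with $h$ steps of mode $1^\dagger$. It respects $0$. Under $Q_1^\dagger$ the label is independent of $\xi$, and $Q_1$ is within $d/4$ in total variation of a distribution with the same property. Hence $\bar T_n\ge L_0^*-d/4$ always.

Consider the phases in which training ends between $0$ and $\lfloor h/4\rfloor$ steps before the end of a run of mode $1$. They have total probability at least $h/(4(n+2h))\ge\theta_n/8$. In these phases all training times are in mode $1$, and at least $3h/4$ test times are in mode $1^\dagger$. By Lemma 6 and (10),
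$$
\rho+2\epsilon\ge\frac{\theta_n}8\cdot\frac12\cdot\frac16-\frac d4\longrightarrow\frac\theta{192}.
$$
One of the two cases occurs for each $n$. As $\epsilon$ is arbitrary, $\rho\ge d/1024>\theta/50000$. This completes the proofs of Theorems 1 and 2. □

**Proof of Theorem 3 (lower bound):** Take $N=\lfloor\theta^{-1/(p+2)}\rfloor$ and $d=1/(2N)$. Let $K=\lceil n/(2hN)\rceil$. All schedules below have period $\Pi=n+2hNK$, so that
$$
\Pi\le4hNK\qquad\text{and}\qquad\Pi\le2(n+hN).\tag{11}
$$
A period begins with $n$ steps of mode $N$. These are followed by $N$ *slots*, numbered $N,N-1,\dots,1$ in order of occurrence. Each slot consists of $K$ *cells* of length $2h$. Call a phase *critical* for a cell if training ends between $0$ and $\lfloor h/4\rfloor$ steps before the end of the first half of the cell. The critical phases of a cell have total probability at least $h/(4\Pi)$. In such a phase the training sample lies within the current period. The test sample lies within the cell, and at least $3h/4$ of its times are in the second half.

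We try to fill the slots in the order $s=N,\dots,1$. Suppose that the slots preceding slot $s$ have been filled. Let $\sigma_s$ be the schedule that continues in mode $s$ from the beginning of slot $s$ to the end of the period. Under $\sigma_s$, look for a cell of slot $s$ such that, given that the phase is critical for this cell, $\gamma$ trusts flag $s$ with probability at least $1/2$. If there is one, select it. Put mode $s^\dagger$ on its second half and mode $s$ on the rest of the slot. By construction, $\sigma_s$ respects $s$.

Suppose that for some $s$ no cell can be selected. Apply Lemma 6 to $\sigma_s$, and sum over the $K$ cells of slot $s$. By (9) and (11),
$$
\rho+2\epsilon\ge K\cdot\frac h{4\Pi}\cdot\frac12\Big(\frac d{512}\Big)^p\ge\frac1{32N(1024N)^p}.
$$

Otherwise all the slots are filled, and we obtain a schedule $\sigma$ that respects $0$. It agrees with $\sigma_s$ from the start of the period through the first half of the selected cell of slot $s$. So under $\sigma$ too, given that the phase is critical for that cell, $\gamma$ trusts flag $s$ with probability at least $1/2$. Apply Lemma 6 to $\sigma$, and sum over the $N$ selected cells. By (10) and (11),
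$$
\rho+2\epsilon\ge N\cdot\frac h{4\Pi}\cdot\frac12\,6^{-p}\ge\frac{6^{-p}}{16}\cdot\frac{N\theta_n}{1+N\theta_n}.
$$

Let $n\to\infty$ and then $\epsilon\to0$. Since $N\theta\le1$,
$$
\rho\ge\frac1{32}\min\big\{1024^{-p}N^{-(p+1)},\ 6^{-p}N\theta\big\}.
$$
Finally, $\frac12\theta^{-1/(p+2)}\le N\le\theta^{-1/(p+2)}$, so both terms are at least a constant multiple of $\theta^{(p+1)/(p+2)}$. □
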